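\documentclass{amsart}

\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wsos}{\mathcal{W}_{\mathrm{sos}}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

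\begin{document}

\title[Thresholds for Proper Weights]
{Thresholds for Proper Weights in Multi-Objective Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A weight for a multi-objective optimization problem is proper if the
weighted sum of the objectives is bounded below. Nie and Yang use proper
weights to get Pareto points, and sums of squares (SOS) to get proper
weights. This paper shows how much is lost in each of these two steps.
We consider $m$ unconstrained objectives of a fixed even degree $d \ge 4$
in $n$ variables, whose leading forms are independent Kostlan random forms.
The conclusions hold with probability tending to one as $n \to \infty$.
First, we show that Pareto points appear when $m$ has the order $n \log d$.
Second, we show that proper weights appear at the sharp threshold
$m = 2E_d^2\, n^{d/2+1}/(d-1)!!$, where $E_d$ is the ground state energy
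of the spherical $d$-spin model. Third, we show that the SOS condition gives
no proper weight until $m$ has the order $n^d$. Moreover, for every fixed
$\eps>0$, no fixed order of the homogenized SOS hierarchy gives a proper
weight when $m \le n^{d-\eps}$. The exponent $d$ is optimal, and linear
programming already achieves it.
\end{abstract}

\maketitle

\section{Introduction}

We consider the unconstrained multi-objective optimization problem (MOP)
\begin{equation} \label{mop}
\min_{x \in \re^n} \quad f(x) \coloneqq (f_1(x), \ldots, f_m(x)),
\end{equation}
where the $f_i$ are polynomials of even degree $d$.
A point $x^*$ is a \emph{Pareto point} (PP) if $f(x) \le f(x^*)$
implies $f(x) = f(x^*)$. It is a \emph{weakly Pareto point} (WPP) if
$f(x) < f(x^*)$ has no solution. Vector inequalities are entrywise.
The usual way to get such points is linear scalarization:
one picks a nonzero weight $w \ge 0$ and minimizes
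$f_w \coloneqq w_1f_1 + \cdots + w_mf_m$.
Because $\re^n$ is unbounded, the weight cannot be arbitrary.
The following notion is due to Nie and Yang \cite{NY}.

\begin{definition}
A nonzero weight $w \ge 0$ is \emph{proper} if $f_w$ is bounded below.
We write $\cW$ for the set of proper weights.
\end{definition}

To find proper weights, Nie and Yang use sums of squares (SOS).
For \eqref{mop}, their relaxations search over the set
\[
\Wsos \coloneqq \{ 0 \ne w \ge 0 : \ f_w - \gamma
\text{ is SOS for some } \gamma \in \re \}
\]
(see \cite[Proposition~4.5]{NY}). They also express properness as nonnegativity
of $\widetilde{f_w} - \gamma x_0^d$ on the hemisphere
$x_0^2 + \|x\|^2 = 1$, $x_0 \ge 0$, where
$\widetilde{f_w} \coloneqq x_0^d f_w(x/x_0)$ (see \cite[Section~4.3]{NY}).
The Moment-SOS hierarchy \cite{Las01} for this condition gives larger sets.

\begin{definition}
For an order $k \ge d/2$, let $\cW_k$ be the set of nonzero $w \ge 0$ such that
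\begin{equation} \label{Wk}
\widetilde{f_w} - \gamma x_0^d \,=\,
\sigma_0 + x_0 \sigma_1 + (x_0^2 + \|x\|^2 - 1)\, q
\end{equation}
for some $\gamma \in \re$, SOS polynomials $\sigma_0, \sigma_1$ and
a polynomial $q$, with each of the three terms on the right of degree at most $2k$.
\end{definition}

These sets are nested:
\[
\Wsos \subseteq \cW_{d/2} \subseteq \cW_{d/2+1} \subseteq \cdots \subseteq \cW.
\]
In the opposite direction, let $g_i$ be the homogeneous part of degree $d$ of $f_i$.
By \cite[Theorem~4.7]{NY}, $\cW$ is empty if there are unit vectors $z_j$
(called atoms) and scalars $\lambda_j > 0$ such that
\begin{equation} \label{cert}
\lambda_1 g_i(z_1) + \cdots + \lambda_\ell\, g_i(z_\ell) \le -1
\quad (i = 1, \ldots, m).
\end{equation}
When such a certificate exists, $\ell \le m$ atoms suffice \cite[Theorem~A.5]{NY}.

Two small examples in \cite{NY} show that Pareto points can exist
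without proper weights (under a constraint), and that $\Wsos$ can differ
from $\cW$. They do not tell whether such failures are rare or typical.
Deterministic conditions for existence of Pareto points are given in
\cite{JLP,KPT}. For a single form, more is known about the limits of SOS.
Blekherman \cite{Ble} showed that, for fixed $d \ge 4$ and large $n$, SOS forms fill
a vanishing fraction of the nonnegative cone. For the maximum of a random form
on the sphere, the lowest order relaxation has value about $n^{d/4}$ \cite{BGL},
while the true value has the order $\sqrt n$. The lower bound $n^{d/4-\eps}$
for orders up to a small power of $n$ was announced in \cite{HKP},
and proved in \cite{PR} with the sphere constraint holding approximately.
These lower bounds measure how far a random form is from an SOS cone
in the single direction $\|x\|^d$. The choice of a weight allows many more directions.
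This leaves the following questions about \cite{NY}:

\begin{itemize}
\item When a typical MOP has Pareto points, does it have a proper weight?

\item When it has a proper weight, does the SOS condition find one?

\item If not, does it help to homogenize and to raise the relaxation order?
\end{itemize}

\subsection*{Contributions}

We answer these questions when $d \ge 4$ is a fixed even number, $n \to \infty$,
and $g_1, \ldots, g_m$ are independent Kostlan random forms.
The terms of lower degree are arbitrary. The three properties in
Table~\ref{tab} appear at three different powers of $n$.
Each entry holds with probability tending to one.

\begin{table}[htb]
\caption{Thresholds for the number $m$ of objectives. Here $k \ge d/2$ and $\eps>0$
are fixed, $N = \binom{n+d-1}{d}$, and $m_*$ is as in \eqref{mstar}.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|} \hline
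property & fails if & holds if \\ \hline
a (weakly) Pareto point exists & $m \le \frac14 n\log_2 d$ & $m \ge 5 n \log_2 d$ \\
$\cW \ne \emptyset$ & $m \le (1-\eps)m_*$ & $m \ge (1+\eps)m_*$ \\
$\cW_k \ne \emptyset$ & $m \le n^{d-\eps}$ & $m \ge 3N$ \\ \hline
\end{tabular}
\end{table}

The first row is elementary. It is shown in Section~\ref{sc:pp}.

In Section~\ref{sc:proper}, we show that proper weights have the sharp threshold
\begin{equation} \label{mstar}
m_* \,\coloneqq\, \frac{2E_d^2}{(d-1)!!}\; n^{d/2+1},
\end{equation}
where $E_d$ is the zero of the explicit function \eqref{Theta}.
So linear scalarization needs about $n^{d/2}$ times more objectives than
existence of Pareto points does. Below $(1-\eps)m_*$, the certificate \eqref{cert}
exists, but it needs more than $m/(5n\log_2 d)$ atoms.
The main step is to compute the Gaussian width of the moment cone.
It uses the ground state theorem of \cite{ABC} and a variant of
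Subag's second moment method \cite{Sub}.

Section~\ref{sc:sos} gives the lower bounds for relaxations.
We show that $\Wsos$ is empty up to a constant multiple of $n^d$,
and that each fixed $\cW_k$ is empty up to $n^{d-\eps}$.
For $m \ge 3N$, a linear program finds a proper weight.
Thus, in this model, no fixed relaxation order improves the exponent
achieved by linear programming. The proof shows that a random form is far
from the SOS cone of order $k$ in Euclidean distance.
It rests on a theorem about equivariant Gram matrices, which is proved in
Appendix~\ref{sc:gram}. It does not use the lower bounds of \cite{HKP,PR},
although it borrows ideas from that line of work, as explained there.

Section~\ref{sc:pre} collects the tools, and Section~\ref{sc:con}
lists what remains open.

\section{Preliminary} \label{sc:pre}

\subsection*{Notation}
Throughout, $d \ge 4$ is even and fixed, and $m = m(n) \ge 1$.
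Limits are for $n \to \infty$. Constants in $O(\cdot)$ may depend on
all fixed parameters. We write $a \sim b$ if $a/b \to 1$.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.
The unit sphere of $\re^n$ is $\sph$.
For vectors, matrices and tensors, $\langle \cdot, \cdot \rangle$ and $\|\cdot\|$
are the entrywise Euclidean inner product and norm.
For a random tensor $F$, let $\|F\|_2 \coloneqq (\E \|F\|^2)^{1/2}$.
The average of a tensor $F$ over all permutations of its indices is $\Sym F$.
The dual of a cone $C$ is
$C^* \coloneqq \{ y : \langle p, y \rangle \ge 0 \ \forall\, p \in C \}$.

\subsection{Random forms}

Let $\cH_h$ be the space of forms of degree $h$. We identify $p \in \cH_h$
with the symmetric tensor such that $p(x) = \langle p, x^{\otimes h} \rangle$.
Then $N \coloneqq \dim \cH_d \sim n^d/d!$. Products are given by
$pq = \Sym(p \otimes q)$, and Bombieri's inequality \cite{BBEM} says that
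\begin{equation} \label{bombieri}
\tbinom{h+h'}{h}^{-1/2} \|p\| \|q\| \le \|pq\| \le \|p\| \|q\|
\quad (p \in \cH_h, \ q \in \cH_{h'}).
\end{equation}
Let $\xi$ be a standard Gaussian vector in $\re^n$ and
$\Gamma_{2h} \coloneqq \E\, \xi^{\otimes 2h}$. For $p \in \cH_h$,
\begin{equation} \label{Gamma}
\langle \Gamma_{2h}, p \otimes p \rangle = \E\, p(\xi)^2 \ge h!\, \|p\|^2,
\qquad \|\Gamma_{2h}\|^2 = (2h-1)!!\; \E \|\xi\|^{2h} \sim (2h-1)!!\, n^h .
\end{equation}
The inequality keeps only the Hermite component of degree $h$ of $p(\xi)$.

A \emph{Kostlan form} is a standard Gaussian vector $g$ in $\cH_d$.
Equivalently, its coefficients are independent centered Gaussians
and that of $x^\alpha$ has variance $d!/(\alpha_1! \cdots \alpha_n!)$.
Its covariance is $\E\, g(x)g(x') = \langle x, x' \rangle^d$.
In all probabilistic statements about \eqref{mop}, we assume that
\emph{the leading forms $g_1, \ldots, g_m$ are independent Kostlan forms}.
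The conclusions hold simultaneously for all choices of the lower degree terms.
We write $g_w \coloneqq \sum_i w_i g_i$.

For independent uniform points $x, x' \in \sph$, the inner product
$r = \langle x, x' \rangle$ has the density
\begin{equation} \label{overlap}
c_n (1-r^2)^{(n-3)/2}, \qquad c_n \sim \sqrt{n/(2\pi)},
\end{equation}
and its $d$th moment is $\kappa \coloneqq \E\, r^d \sim (d-1)!!\, n^{-d/2}$.

\subsection{Weights and cones of forms}

Consider the closed convex cones
\[
\sP \coloneqq \{ p \in \cH_d : p \ge 0 \text{ on } \re^n \}, \qquad
\sQ_k \coloneqq \{ p \in \cH_d : \|x\|^{2k-d} p \text{ is SOS} \}.
\]
They satisfy $\sQ_{d/2} \subseteq \sQ_k \subseteq \sP$, and $\|x\|^d$
is an interior point of each. The dual $\sP^*$ is the moment cone, which consists
of the finite nonnegative combinations of the tensors $x^{\otimes d}$, $x \in \sph$.
The next lemma is standard (see \cite{dKLP,Mar} for the items (ii) and (iii)).

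\begin{lemma} \label{lm:cones}
For a nonzero weight $w \ge 0$, we have:
\begin{itemize}
\item[(i)] If $w \in \cW$, then $g_w \in \sP$.
If $g_w \in \inte \sP$, then $f_w$ is coercive.
\item[(ii)] If $w \in \cW_k$, then $g_w \in \sQ_k$.
\item[(iii)] If $g_w \in \inte \sQ_{d/2}$, then $w \in \Wsos$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This holds since $t^{-d} f_w(tx) \to g_w(x)$ uniformly on $\sph$ as $t \to \infty$.

(ii) Setting $x_0 = 0$ in \eqref{Wk} gives $g_w = \sum_j s_j^2$ on $\sph$,
with $\deg s_j \le k$. On $\sph$, we can write $s_j = a_j + b_j$ with
$a_j \in \cH_k$ and $b_j \in \cH_{k-1}$. Since $g_w$ is even and $a_jb_j$ is odd,
$g_w = \sum_j (a_j^2 + b_j^2)$ on $\sph$. By homogeneity,
$\|x\|^{2k-d} g_w = \sum_j (a_j^2 + \|x\|^2 b_j^2)$.

(iii) Let $h = d/2$. The univariate polynomial $1 + s^h - 2^{1-h}(1+s)^h$
is nonnegative for $s \ge 0$, so it equals $\sigma_0(s) + s\sigma_1(s)$
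with $\sigma_0, \sigma_1$ SOS. Put $s = \|x\|^2$. Since $(1+\|x\|^2)^h$
has a positive definite Gram matrix, $1 + \|x\|^d$ is interior to the cone
of SOS polynomials of degree at most $d$. So is $\eta + g_w$, if $\eta>0$
is such that $g_w - \eta \|x\|^d$ is SOS. Hence $\eta + t^{-d} f_w(tx)$
is SOS for large $t$, and so is $f_w + \eta t^d$.
\end{proof}

\subsection{Gaussian widths}

A $1$-Lipschitz function $X$ of a standard Gaussian vector satisfies
\begin{equation} \label{conc}
\operatorname{Var} X \le 1, \qquad
\Prob(X \le \E X - t) \le e^{-t^2/2} \quad (t \ge 0).
\end{equation}
For a closed cone $C \ne \{0\}$ and a standard Gaussian vector $g$
of its ambient space, the \emph{width} of $C$ is
\[
\omega(C) \coloneqq \E X, \qquad
X \coloneqq \max \{ \langle g, y \rangle : y \in C, \ \|y\| = 1 \}.
\]
By \eqref{conc}, $\E X^2 \le \omega(C)^2 + 1$. We use this in two ways.
If $y$ is a random element of $C$ with $\E \langle g, y \rangle > 0$,
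then $\langle g, y \rangle \le X \|y\|$ and the Cauchy--Schwarz inequality give
\begin{equation} \label{widthlow}
\omega(C)^2 + 1 \,\ge\, (\E \langle g, y \rangle)^2 / \, \E \|y\|^2 .
\end{equation}
If $C$ is convex and $C^* \ne \{0\}$, then $\dist(g,C)$ is the maximum of
$\langle -g, y \rangle$ over $y \in C^*$ with $\|y\| \le 1$. Hence
\begin{equation} \label{dist}
\E \dist(g, C)^2 \,\le\, \omega(C^*)^2 + 1.
\end{equation}

It is well known that widths govern the intersection of random cones
\cite{ALMT,Gor}. We need the following case.

\begin{lemma} \label{lm:gordon}
Let $C$ be $\sP$ or $\sQ_k$, and assume $\omega \coloneqq \omega(C^*) \to \infty$.
Fix $\eps > 0$.
\begin{itemize}
\item[(i)] If $m \le (2-\eps)\omega^2$, then w.h.p.\ there is $y \in C^*$ with
$\langle g_i, y \rangle < 0$ for all $i$.
In this case, $g_w \notin C$ for every nonzero $w \ge 0$.
\item[(ii)] If $m \ge (2+\eps)\omega^2$, then w.h.p.\ there is $w > 0$
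with $g_w \in \inte C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A, B$ be nonzero closed cones and let $G$ be a standard Gaussian matrix.
Gordon's inequality \cite{Gor} says that
\[
\E \min_{a \in A, \|a\|=1} \ \max_{b \in B, \|b\|=1} \langle Ga, b \rangle
\,\ge\, \omega(B) - \omega(A).
\]
By \eqref{conc}, this min-max is positive w.h.p.\ if $\omega(B) - \omega(A) \to \infty$.
For a standard Gaussian $\zeta \in \re^m$ with positive part $\zeta_+$,
the maximum defining $\omega(\re^m_+)$ lies between $\|\zeta_+\| - |\zeta_1|$
and $\|\zeta_+\|$. Since $\E \|\zeta_+\|^2 = m/2$, we get
$\sqrt{m/2} - 2 \le \omega(\re^m_+) \le \sqrt{m/2}$.
Let $\Delta$ be the convex hull of $g_1, \ldots, g_m$.

(i) Take $A = \re^m_+$, $B = C^*$ and $Gw = -g_w$. Then w.h.p.\ the compact set
$\Delta$ is disjoint from $C$, and strict separation gives $y$.

(ii) Take $A = C^*$, $B = \re^m_+$ and $Gy = (\langle g_i, y \rangle)_{i}$.
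Then w.h.p.\ every nonzero $y \in C^*$ has $\langle g_i, y \rangle > 0$ for some $i$.
So $\Delta$ cannot be separated from $\inte C$, and the two sets meet.
A small perturbation makes the weight positive.
\end{proof}

\section{The threshold for Pareto points} \label{sc:pp}

Existence of Pareto points is decided by whether the leading forms
have a common negative point, i.e., by whether \eqref{cert} holds with one atom.
We first rule out certificates with few atoms.

\begin{lemma} \label{lm:atoms}
If $\ell \ge 1$ and $m \ge 5 \ell n \log_2 d$, then a certificate \eqref{cert}
with at most $\ell$ atoms exists with probability at most $2^{-\ell n}$.
\end{lemma}

\begin{proof}
Absorb each $\lambda_j$ into $z_j$. A certificate is then a point where the $m$
polynomials $g_i(z_1) + \cdots + g_i(z_\ell)$, in $\ell n$ variables, are all negative.
Let $\alpha = m/(\ell n) \ge 1$. By Warren's theorem \cite{War}, these polynomials
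take at most $(4ed\alpha)^{\ell n}$ sign patterns in $\{+,-\}^m$.
Each of the $2^m$ patterns is taken with the same probability, since
changing the sign of a $g_i$ preserves the distribution.
So the probability is at most $(4ed\alpha 2^{-\alpha})^{\ell n}$.
For $\alpha \ge 5\log_2 d$ and $d \ge 4$, we have
$4ed\alpha 2^{-\alpha} \le 20e\, d^{-4} \log_2 d < 1/2$.
\end{proof}

\begin{theorem} \label{th:pp}
For the MOP \eqref{mop} with independent Kostlan leading forms, we have:
\begin{itemize}
\item[(i)] If $m \le \frac14 n \log_2 d$, then w.h.p.\ there is no WPP, and hence no PP.
\item[(ii)] If $m \ge 5 n \log_2 d$, then w.h.p.\ there is a PP.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $V$ be the fraction of $\sph$ on which all $g_i$ are negative.
Then $\E V = 2^{-m}$. With $r$ as in \eqref{overlap},
\[
\frac{\E V^2}{(\E V)^2} = \E \Big( 1 + \frac{2}{\pi} \arcsin r^d \Big)^m
\le \int_{-1}^1 e^{m r^d} c_n (1-r^2)^{(n-3)/2} \, dr .
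\]
Let $H = \sum_{j=1}^{d/2} 1/j$. Then $H \ge \frac12 + \log(d/2) > \frac12 \log_2 d$
and $-\log(1-r^2) \ge H r^d$. So $e^{mr^d} \le (1-r^2)^{-\theta n/2}$ with
$\theta = (\log_2 d)/(2H) < 1$. Substitute $r = s/\sqrt n$.
Since $d \ge 4$, we have $m r^d \to 0$ for each $s$.
By dominated convergence, the integral tends to one.
Hence $\Prob(V > 0) \ge (\E V)^2/\E V^2 \to 1$.
If all $g_i(z) < 0$, then all $f_i(tz) \to -\infty$ as $t \to \infty$, so there is no WPP.

(ii) Let $\mu = \min_{x \in \sph} \max_i g_i(x)$.
By Lemma~\ref{lm:atoms} with $\ell = 1$, w.h.p.\ $\mu \ge 0$.
Adding $t\|x\|^d$ to every $g_i$ changes $\mu$ by $t$, so
$\Prob(\mu = 0) = 0$ by Fubini's theorem. If $\mu > 0$, then $\max_i f_i$
is coercive and $\{x : f(x) \le f(0)\}$ is compact.
A minimizer of $f_1 + \cdots + f_m$ on this set is a PP.
\end{proof}

\section{The threshold for proper weights} \label{sc:proper}

By Lemmas~\ref{lm:cones} and \ref{lm:gordon}, we need the width of the moment cone $\sP^*$.

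\subsection{The ground state energy}

For $t \ge 2$, the logarithmic potential of the semicircle law is
\[
\Omega(t) \coloneqq \frac{1}{2\pi} \int_{-2}^2 \log(t - s) \sqrt{4-s^2}\, ds
= \frac{t^2}{4} - \frac12 - \frac12 \int_2^t \sqrt{s^2-4}\, ds.
\]
For $u \ge u_0 \coloneqq 2\sqrt{(d-1)/d}$, let $t = u\sqrt{d/(d-1)}$ and
\begin{equation} \label{Theta}
\begin{aligned}
\Theta(u) &\coloneqq \frac12 + \frac12 \log(d-1) - \frac{u^2}{2} + \Omega(t) \\
&= \frac12 \log(d-1) - \frac{d-2}{4(d-1)} u^2 - \frac12 \int_2^t \sqrt{s^2-4}\, ds .
\end{aligned}
\end{equation}
The function $\Theta$ decreases strictly from
$\Theta(u_0) = \frac12\log(d-1) - \frac{d-2}{d} > 0$ to $-\infty$.
Let $E_d > u_0$ be its zero. The second expression in \eqref{Theta} shows that
\begin{equation} \label{beta}
\beta \coloneqq \frac{(d-2) E_d^2}{2(d-1)\log(d-1)} < 1 .
\end{equation}
For a Kostlan form $g$, Auffinger, Ben Arous and \v{C}ern\'y
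\cite[Theorem~2.12]{ABC} proved that $n^{-1/2} \max_{\sph} g \to E_d$ in probability.
By \eqref{conc}, the convergence also holds in $L^2$.

This gives an upper bound for the width. Let $\bar y$ be the average of
$x^{\otimes d}$ over $\sph$. Then $\langle \bar y, x^{\otimes d} \rangle = \kappa$
for $x \in \sph$, and $\|\bar y\|^2 = \kappa$.
If $y = \sum_j \lambda_j z_j^{\otimes d}$ has norm one, with $\lambda_j \ge 0$
and $z_j \in \sph$, then
$\kappa \sum_j \lambda_j = \langle \bar y, y \rangle \le \sqrt\kappa$.
So $\langle g, y \rangle \le \kappa^{-1/2} \max\{0, \max_\sph g\}$, and
\begin{equation} \label{widthup}
\omega(\sP^*)^2 \le (1 + o(1))\, E_d^2\, n / \kappa .
\end{equation}

\subsection{A measure on local maximizers}

To match \eqref{widthup}, we need a measure on near maximizers of $g$
whose $d$th moments are close to uniform. We place it on critical points and
estimate its first two moments, following Subag \cite{Sub}.
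Each point gets the reciprocal of its Hessian determinant as its mass,
which removes the determinants from the Kac--Rice formula.

In this subsection, $\nabla g$ and $\nabla^2 g$ are the gradient and the Hessian
on $\sph$, in orthonormal frames. For $x, x' \in \sph$ with $x' \ne \pm x$,
let $R(s_1, s_2)$ be the joint density of $(g(x), \nabla g(x))$ and
$(g(x'), \nabla g(x'))$ at $(s_1, 0)$ and $(s_2, 0)$, divided by the product of
their two marginal densities. The exponent $\psi$ below is the one in
\cite[Lemma~7]{Sub}; we give a direct proof of the bound that we need.

\begin{lemma} \label{lm:two}
There is a function $\psi$ on $(-1,1)$ and a constant $c>0$, depending only on $d$,
with $\psi(r) \le -cr^2$ everywhere and $\psi(r) = -r^2/2 + O(r^4)$ near zero,
such that the following holds. If $|s_1|, |s_2| \le E_d \sqrt{n-2}$
and $r = \langle x, x' \rangle$, then
\[
R(s_1,s_2)\, (1-r^2)^{(n-3)/2} \le
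e^{(s_1-s_2)^2/4}\, (1-r^2)^{-5/2}\, e^{(n-2)\psi(r)} .
\]
\end{lemma}

\begin{proof}
Let $q = d-1$, $z = r^{d-2}$ and $Q = 1 + r^2 + \cdots + r^{2d-4}$, so that
$1 \le Q \le q$ and
\begin{equation} \label{amgm}
Q - qz = \frac12 \sum_{i=0}^{d-2} \big( |r|^i - |r|^{d-2-i} \big)^2
\ge (1-z)^2 \ge (1-r^2)^2 .
\end{equation}
We differentiate the covariance $\langle x, x' \rangle^d$.
In each of $n-2$ orthonormal directions perpendicular to $x$ and $x'$,
the two derivatives have correlation $r^{d-1}$. These pairs are independent of
each other and of the remaining four variables. They contribute the factor
$(1-r^{2d-2})^{-(n-2)/2} = ((1-r^2)Q)^{-(n-2)/2}$ to $R$.

The remaining variables are $X_1 = g(x)$, $X_2 = g(x')$ and the derivatives
$\sqrt d\, Y_1$, $\sqrt d\, Y_2$ at $x$, $x'$ in the direction of the other point.
The vectors $(X_1 \pm X_2, Y_1 \pm Y_2)/\sqrt2$ are independent, with the covariances
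\[
V_\pm = \begin{bmatrix} 1 \pm r^d & \pm b \\ \pm b & 1 \pm b' \end{bmatrix}, \qquad
b = \sqrt d\, r^{d-1} \sqrt{1-r^2}, \quad b' = qz(1-r^2) - r^d .
\]
Expanding gives $\det V_\pm = (1-r^2)(Q \pm qz)$. By \eqref{amgm}, the joint density
exists and $\det V_+ \det V_- \ge (1-r^2)^4$. Also,
\[
\chi \coloneqq 1 - (V_+^{-1})_{11} = \frac{r^d - r^{2d-2}}{\det V_+}
= \frac{(Q-1)z}{(1+z)(Q+qz)} \ge 0 .
\]
Since $(V_-^{-1})_{11} > 0$, these four variables contribute at most
\[
(1-r^2)^{-2} \exp\big( \chi (s_1+s_2)^2/4 + (s_1-s_2)^2/4 \big).
\]
This proves the stated inequality with $\psi \coloneqq E_d^2 \chi - \frac12 \log Q$.

Near zero, $\chi = O(r^d)$, so $\psi = -r^2/2 + O(r^4)$. For the global bound, note that
\[
(1+z)(Q+qz) - 2z(Q+q) = (1-z)(Q-qz) \ge 0 .
\]
Moreover, $(Q-1)/(Q+q)$ is a convex function of $\log Q$ on $[0, \log q]$,
so it lies below its chord. Therefore
\[
\chi \le \frac{Q-1}{2(Q+q)} \le \frac{q-1}{4q} \cdot \frac{\log Q}{\log q}.
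\]
By \eqref{beta}, $\psi \le -\frac{1-\beta}{2} \log Q \le -\frac{1-\beta}{4} r^2$.
\end{proof}

\begin{proposition} \label{pr:width}
For fixed even $d \ge 4$, we have $\omega(\sP^*)^2 \sim E_d^2\, n/\kappa \sim m_*/2$.
\end{proposition}

\begin{proof}
By \eqref{widthup}, only the lower bound is needed. Fix $u \in (u_0, E_d)$, so that
$\Theta(u) > 0$ and $t = u \sqrt{d/(d-1)} > 2$.
Let $I_n = (u\sqrt n, u\sqrt n + 1/n)$ and
\[
\begin{aligned}
D &= \big( d(d-1)n \big)^{(n-1)/2} \exp\big( n\Omega(t) - n\Theta(u)/2 \big), \\
A &= |\sph| \, (2\pi d)^{-(n-1)/2} \, \Prob\big( g(x) \in I_n \big),
\end{aligned}
\]
where $x \in \sph$ is arbitrary and $|\sph| = (2\pi e/n)^{n/2} e^{o(n)}$
is the surface area. By \eqref{Theta},
\begin{equation} \label{AD}
AD = \exp\big( n \Theta(u)/2 + o(n) \big).
\end{equation}
Call $x \in \sph$ \emph{good} if $\nabla g(x) = 0$, $g(x) \in I_n$ and
\begin{equation} \label{good}
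\lambda_{\max}(\nabla^2 g(x)) < -1, \qquad |\det \nabla^2 g(x)| > D, \qquad \|g\| < n^d .
\end{equation}

Good points are separated. On a great circle through a good point $x$,
the form $g$ is a trigonometric polynomial of degree at most $d$, bounded by $n^d$.
By Bernstein's inequality, its third derivative is bounded by $d^3n^d$.
So its first derivative has no other zero at distance less than $2d^{-3}n^{-d}$ from $x$.
The point $-x$ is also good. Hence, for large $n$, any two good points with
$x' \ne \pm x$ satisfy
\begin{equation} \label{sep}
1 - \langle x, x' \rangle^2 > n^{-3d}.
\end{equation}
In particular, the following sum is finite:
\[
y \coloneqq \sum_{x \text{ good}} \nu(x)\, x^{\otimes d} \in \sP^*,
\qquad \nu(x) \coloneqq |\det \nabla^2 g(x)|^{-1}.
\]

We use the Kac--Rice formula (see \cite[Chapter~6]{AW}) in the form
\[
\E \sum_{x} \frac{\phi(x,g)}{|\det \nabla^2 g(x)|}
= \int_\sph \E\big[ \phi(x,g) \mid \nabla g(x) = 0 \big]\, p_x(0) \, dx .
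\]
Here the sum is over nondegenerate critical points, $\phi \ge 0$ is Borel,
and $p_x$ is the density of $\nabla g(x)$. The same formula holds for the field
$(\nabla g(x), \nabla g(x'))$ on the pairs $x' \ne \pm x$, whose Jacobian is
the product of the two Hessian determinants.

At a fixed point $x$, the gradient is $N(0, d\,I)$ and
\[
\nabla^2 g(x) = \sqrt{d(d-1)}\, W - d\, g(x) I .
\]
Here $W$ is a GOE matrix of size $n-1$ with off-diagonal variance one, and
$g(x)$, $\nabla g(x)$, $W$ are independent (see \cite[Lemma~3.2]{ABC}).
The spectrum of $W/\sqrt n$ converges to the semicircle law and its spectral norm
converges to $2$, in probability \cite{AGZ}. Since $t>2$, we get
$\frac1n \log\det(tI - W/\sqrt n) \to \Omega(t)$ in probability.
Condition on $\nabla g(x) = 0$ and $g(x) \in I_n$. Then
\[
-\nabla^2 g(x) \succeq \sqrt{d(d-1)n}\, (tI - W/\sqrt n),
\]
and $\|g\|^2$ has the mean $O(n^d)$. So \eqref{good} holds with conditional
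probability $1-o(1)$. It follows that
\begin{equation} \label{first}
\E \sum_{x \text{ good}} \nu(x) \sim A, \qquad
\E \langle g, y \rangle \ge (1-o(1))\, u \sqrt n \, A .
\end{equation}

Next, $\|y\|^2 = \sum \nu(x) \nu(x') \langle x, x' \rangle^d$, summed over
pairs of good points. The pairs $x' = \pm x$ contribute at most $2A/D$
in expectation, which is $o(\kappa A^2)$ by \eqref{AD}.
For the other pairs, we drop \eqref{good} and keep \eqref{sep}.
Since $u < E_d$, Lemma~\ref{lm:two} applies to all $s_1, s_2 \in I_n$ for large $n$.
By the Kac--Rice formula and \eqref{overlap}, these pairs contribute at most
\[
(1+o(1))\, A^2 \int_{1-r^2 > n^{-3d}} c_n \, r^d (1-r^2)^{-5/2} e^{(n-2)\psi(r)} \, dr .
\]
The part $|r| > 1/2$ of the integral is exponentially small.
On $|r| \le 1/2$, substitute $r = s/\sqrt n$. Dominated convergence shows that
this part is asymptotic to $(d-1)!!\, n^{-d/2}$. Hence
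$\E \|y\|^2 \le (1+o(1)) \kappa A^2$. By \eqref{widthlow} and \eqref{first},
\[
\omega(\sP^*)^2 + 1 \ge (1-o(1))\, u^2 n/\kappa .
\]
The proof ends by letting $u$ increase to $E_d$.
\end{proof}

\subsection{Existence and nonexistence of proper weights}

Proposition~\ref{pr:width} determines the threshold.

\begin{theorem} \label{th:proper}
Consider the MOP \eqref{mop} with independent Kostlan leading forms of fixed even
degree $d \ge 4$. Let $m_*$ be as in \eqref{mstar} and fix $\eps > 0$.
\begin{itemize}
\item[(i)] If $m \le (1-\eps) m_*$, then w.h.p.\ $\cW = \emptyset$.
Moreover, w.h.p.\ a certificate \eqref{cert} exists, and each such certificate
has more than $m/(5n\log_2 d)$ atoms.
\item[(ii)] If $m \ge (1+\eps) m_*$, then w.h.p.\ there is $w > 0$ such that
$f_w$ is coercive. This weight is proper, and $f_w$ has a minimizer, which is a PP.
\end{itemize}
\end{theorem}

\begin{proof}
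Apply Lemma~\ref{lm:gordon} to $C = \sP$, with Proposition~\ref{pr:width},
and then use Lemma~\ref{lm:cones}(i). In the item (i), a positive multiple of
the separating element $y \in \sP^*$ gives \eqref{cert}. The bound on atoms
is Lemma~\ref{lm:atoms} with $\ell = \lfloor m/(5n\log_2 d) \rfloor$;
it is trivial if $\ell = 0$.
\end{proof}

\section{Lower bounds for SOS relaxations} \label{sc:sos}

This section shows that the cones $\sQ_k^*$ are much wider than $\sP^*$.
They contain $\sP^*$, so their widths tend to infinity and
Lemma~\ref{lm:gordon} applies to them.

\subsection{The SOS condition}

At the lowest order, we can write down a suitable element of the dual cone.
Shifting a random tensor by a positive definite moment tensor is an idea
also used in \cite{BGL}.

\begin{theorem} \label{th:sos}
For the MOP \eqref{mop} with independent Kostlan leading forms of fixed even
degree $d \ge 4$, we have:
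\begin{itemize}
\item[(i)] If $m \le n^d/(3\, d!^2)$, then w.h.p.\ $\Wsos = \cW_{d/2} = \emptyset$.
\item[(ii)] If $m \ge 3N$, then w.h.p.\ $\Wsos \ne \emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $h = d/2$. The item (ii) follows from $\omega(\sQ_h^*)^2 \le N$,
Lemma~\ref{lm:gordon}(ii) and Lemma~\ref{lm:cones}(iii).

For the item (i), write $g = \Sym T$, where the tensor $T$ has independent standard
Gaussian entries. Let $\theta$ be the spectral norm of $g$ as an $n^h \times n^h$ matrix.
This matrix is an average of matrices with independent standard Gaussian entries,
so $\E \theta \le 2n^{h/2}$. By \eqref{conc}, $\E \theta^2 \le 4n^h + 1$. Let
\[
y = g + \theta\, \Gamma_d / h! .
\]
By \eqref{Gamma}, $\langle y, p \otimes p \rangle \ge 0$ for all $p \in \cH_h$,
so $y \in \sQ_h^*$. Since $\theta \langle g, \Gamma_d \rangle$ is odd in $g$,
it has mean zero. Note that $(2h-1)!!/h!^2 \le 3/4$ for $h \ge 2$. Hence, for large $n$,
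\[
\E \langle g, y \rangle = N \ge n^d/d!, \qquad
\E \|y\|^2 \le N + (3+o(1))\, n^d \le 4n^d .
\]
By \eqref{widthlow}, $\omega(\sQ_h^*)^2 + 1 \ge n^d/(4\, d!^2)$.
Now apply Lemma~\ref{lm:gordon}(i) and Lemma~\ref{lm:cones}(ii).
\end{proof}

We remark that sums of squares are not needed in the range of the item (ii).
By Wendel's theorem \cite{Wen}, the $g_i$ lie in a common half-space of $\cH_d$
through the origin with probability $2^{1-m} \sum_{j<N} \binom{m-1}{j}$.
So, for $m \ge 3N$, they positively span $\cH_d$ w.h.p.
The linear program $g_w = \|x\|^d$, $w \ge 0$, then gives a proper weight.

\subsection{Higher relaxation orders}

For higher orders, we argue with Gram matrices instead of dual elements.
Let $T$ be a standard Gaussian vector in $\cT \coloneqq (\re^n)^{\otimes d}$.
Each square integrable function $F$ of $T$ is an orthogonal sum $\sum_{i \ge 0} F_i$
of its Hermite components. For $|\rho| \le 1$, the Ornstein--Uhlenbeck operator is
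\begin{equation} \label{OU}
(P_\rho F)(T) \coloneqq \E_{T'}\, F\big( \rho T + \sqrt{1-\rho^2}\, T' \big)
= \sum_{i \ge 0} \rho^i F_i(T),
\end{equation}
where $T'$ is an independent copy of $T$. We view $n^k \times n^k$ matrices as tensors
of order $2k$. The orthogonal group $O(n)$ acts on every index of a tensor.

\begin{definition}
A \emph{Gram map} is a square integrable function
$Y : \cT \to \re^{n^k \times n^k}$ that commutes with the action of $O(n)$,
and whose values are symmetric positive semidefinite matrices with columns in $\cH_k$.
\end{definition}

The matrix $Y(T)$ is a Gram matrix of the SOS form $\Sym Y(T)$.
Theorem~\ref{th:gram} says that a Gram map of essentially bounded degree
cannot be much larger than the form it represents. This gives the following.

\begin{theorem} \label{th:hier}
Fix an even $d \ge 4$, an order $k \ge d/2$ and $\eps > 0$. For all large $n$,
\[
\omega(\sQ_k^*)^2 \ge n^{d-\eps}.
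\]
Consequently, if the MOP \eqref{mop} has $m \le n^{d-\eps}$ objectives with
independent Kostlan leading forms, then w.h.p.\ $\cW_k = \emptyset$.
\end{theorem}

\begin{proof}
The second claim follows from the first, by Lemma~\ref{lm:gordon}(i)
and Lemma~\ref{lm:cones}(ii). For the first, we can assume $\eps < 1$.
Suppose that it fails for infinitely many $n$, and consider only those $n$.
Put $\rho = n^{-\eps/4}$ and $g = \Sym T$. Let $p$ be the point of $\sQ_k$ nearest to $g$.
Define the linear map
\[
L : \cH_d \to \cH_{2k}, \qquad L(q) = n^{-(2k+d)/4}\, \|x\|^{2k-d} q .
\]
The form $\|x\|^2$ has the norm $\sqrt n$. By \eqref{bombieri}, there is a constant
$c>0$ such that $c\, n^{-d/2} \|q\| \le \|L(q)\| \le n^{-d/2} \|q\|$ for all $q$.
Since $\|g\|_2^2 = N$, this and \eqref{dist} give, for a constant $c' > 0$,
\begin{equation} \label{Lg}
c' \le \|L(g)\|_2 \le 1, \qquad \|L(p-g)\|_2 = O(\rho^2).
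\end{equation}

The form $L(p)$ is SOS. So the positive semidefinite matrices $Z$ with columns
in $\cH_k$ and $\Sym Z = L(p)$ form a nonempty closed convex set.
Let $Z(T)$ be its element of least norm. This function is semialgebraic,
and it commutes with $O(n)$ by uniqueness. By \eqref{Gamma},
\[
\|Z\| \le \tr Z \le \langle \Gamma_{2k}, Z \rangle = \langle \Gamma_{2k}, L(p) \rangle .
\]
So $Z$ is a Gram map and $\|Z\|_2 = O(n^{k/2})$.

By \eqref{OU}, $P_\rho Z$ and $P_{-\rho} Z$ are Gram maps. Since $L(g)$ is linear in $T$,
\[
\Sym P_{\pm\rho} Z = \pm \rho\, L(g) + P_{\pm \rho} L(p-g).
\]
Let $Y = P_\rho Z + P_{-\rho} Z$. The linear terms cancel, so
$\|\Sym Y\|_2 = O(\rho^2)$ by \eqref{Lg}. On the other hand, two positive semidefinite
matrices have a nonnegative inner product, so
\[
\|Y\|_2 \ge \|P_\rho Z\|_2 \ge \|\Sym P_\rho Z\|_2 \ge c'\rho - O(\rho^2).
\]
Finally, fix an integer $J > 2k/\eps$. Then
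\[
\Big\| \sum_{i>J} Y_i \Big\|_2 \le 2\rho^{J+1} \|Z\|_2 = o(\rho).
\]
The Gram maps $Y/\|Y\|_2$ therefore satisfy \eqref{bad}.
This contradicts Theorem~\ref{th:gram}.
\end{proof}

\begin{example}
Consider quartic objectives. Then $E_4 \approx 1.794$ and $m_* \approx 2.146\, n^3$.
The following hold w.h.p. For $m \le n/2$, there is no WPP.
For $10n \le m \le 2.1\, n^3$, Pareto points exist, but every linear scalarization
is unbounded below. For $2.2\, n^3 \le m \le n^{3.99}$, some linear scalarization
gives a Pareto point, but the relaxation of any given order finds no proper weight.
\end{example}

\section{Conclusions and discussions} \label{sc:con}

This paper compares Pareto points, proper weights and SOS certified weights for
unconstrained MOPs with Kostlan leading forms of fixed even degree $d \ge 4$.
They appear when the number of objectives is about $n$, $n^{d/2+1}$ and $n^d$,
respectively. The two failures illustrated in \cite{NY} are thus typical over
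polynomially wide ranges. Homogenization at a fixed order does not lower the last exponent.

Only the middle threshold is determined exactly.
The two bounds in Theorem~\ref{th:pp} differ by a factor of $20$,
and those in Theorem~\ref{th:sos} differ by a factor depending on $d$.

\begin{question}
Do existence of Pareto points and nonemptiness of $\Wsos$ have sharp thresholds?
If so, what are the constants?
\end{question}

The proof of Theorem~\ref{th:hier} passes to a limit. It loses the factor $n^\eps$,
and it gives no explicit bound for orders that grow with $n$.

\begin{question}
For fixed $k > d/2$, is $\cW_k$ empty up to a constant multiple of $n^d$?
When $m = \lceil 2m_* \rceil$, how fast must $k$ grow for $\cW_k$ to be nonempty?
\end{question}

\appendix

\section{Equivariant Gram Matrices} \label{sc:gram}

This appendix proves the theorem used in Section~\ref{sc:sos}.
Several ingredients have earlier sources. Replacing a certificate by a low degree
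function of the input goes back to \cite{HKP,LRS}. Splitting a diagram along a
minimum cut is the central device of \cite{BHK,PR}, where it is used to factor a
candidate moment matrix. Expansions in matchings are used for random tensors
in \cite{KMW}, and the iteration in Lemma~\ref{lm:S4} is that of \cite{HP}.
Here the splitting is applied only to the lowest nonvanishing Hermite component
of a Gram map. This is why no error terms have to be tracked.

\subsection{Wick products and diagrams}

For a tensor $A$ whose last $j$ factors are copies of $\cT$, let $A[T_1, \ldots, T_j]$
be its contraction with $T_1, \ldots, T_j$, and let $A[T] = A[T, \ldots, T]$.
The \emph{Wick product} $\wick{A[T]}$ is the Hermite component of degree $j$ of $A[T]$.
It differs from $A[T]$ by a polynomial of degree less than $j$.
We use two standard facts (see \cite[Chapters~3 and 4]{Jan}).

\begin{itemize}
\item[(W1)] For each square integrable $F$, there is a unique $A$, symmetric in the
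$j$ copies of $\cT$, such that $F_j = \wick{A[T]}$. It satisfies
$\E \langle F, \wick{A'[T]} \rangle = j!\, \langle A, A' \rangle$ for all $A'$.
In particular, $\|F_j\|_2^2 = j!\, \|A\|^2$.

\item[(W2)] If $j \ge 1$ and $T = (T_1 + \cdots + T_j)/\sqrt j$, with independent standard
Gaussian $T_i$, then $\wick{A[T]} = j^{j/2}\, \E\big( A[T_1, \ldots, T_j] \mid T \big)$.
\end{itemize}

Take $k$ \emph{left leaves}, $s$ \emph{right leaves} and $v$ \emph{nodes}
with $d$ slots each. All of them are labeled.
A \emph{diagram} of type $(s,v)$ is a perfect matching $\pi$ of these $k+s+dv$ positions.
It has $|\pi| = (k+s+dv)/2$ pairs. Let $\delta_\pi$ be the tensor whose entry is one
if all matched positions carry equal indices, and zero otherwise.
Then $\delta_\pi[T]$ is an $n^k \times n^s$ matrix.
For two diagrams of the same type,
\begin{equation} \label{orth}
\|\delta_\pi\|^2 = n^{|\pi|}, \qquad
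0 \le \langle \delta_\pi, \delta_{\pi'} \rangle \le n^{|\pi|-1} \quad (\pi' \ne \pi).
\end{equation}
By the first fundamental theorem for $O(n)$ \cite{Weyl}, the $\delta_\pi$ span
the invariant tensors of order $k+s+dv$.

For a set $U$ of nodes, the \emph{left side} consists of the left leaves and
the slots of $U$. Let $c(U)$ be the number of pairs with exactly one end on
the left side. As a cut function, it is submodular:
\begin{equation} \label{submod}
c(U \cap U') + c(U \cup U') \le c(U) + c(U').
\end{equation}
We call $U$ a \emph{minimum cut} if it minimizes $c$.
A diagram of type $(s,v)$ is \emph{tight} if $c(U) \ge s$ for all $U$.
Taking $U$ empty shows that $s \le k$. Taking all nodes shows that
no two right leaves are matched.

Let $\sigma, \sigma'$ be tight, of types $(s,v)$ and $(s,v')$.
Joining them along their right leaves gives a diagram $\sigma * \sigma'$
of type $(k, v+v')$. Its first $v$ nodes are those of $\sigma$,
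and its right leaves are the left leaves of $\sigma'$. No closed loop is created, so
\begin{equation} \label{glue}
\delta_{\sigma * \sigma'}[T] = \delta_\sigma[T]\, \delta_{\sigma'}[T]^T, \qquad
|\sigma * \sigma'| = |\sigma| + |\sigma'| - s .
\end{equation}

\begin{lemma} \label{lm:cut}
Let $U_0 = \{1, \ldots, v\}$. Joining is a bijection from the pairs of tight diagrams
of types $(s,v)$ and $(s,v')$ onto the following objects: a diagram of type
$(k, v+v')$ in which $U_0$ is a minimum cut with $c(U_0) = s$,
together with a numbering of the $s$ pairs crossing this cut.
\end{lemma}

\begin{proof}
Take a diagram with $c(U_0) = s$ and with numbered crossing pairs.
Cutting these pairs gives two diagrams $\sigma, \sigma'$, and joining inverts this operation.
The diagram $\sigma$ is tight if and only if $c(U) \ge s$ for all $U \subseteq U_0$.
The diagram $\sigma'$ is tight if and only if $c(U) \ge s$ for all $U \supseteq U_0$.
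Both hold if $U_0$ is a minimum cut. Conversely, if both hold, then \eqref{submod} gives
$c(U) \ge c(U \cap U_0) + c(U \cup U_0) - s \ge s$ for every $U$.
\end{proof}

For a tight diagram $\sigma$ of type $(s,v)$, define the random matrix
\[
B_\sigma \coloneqq n^{s/4 - |\sigma|/2}\; \wick{\delta_\sigma[T]} .
\]

\begin{lemma} \label{lm:S4}
If $\sigma, \sigma'$ are fixed tight diagrams with the same $s$, then
$\|B_\sigma B_{\sigma'}^T\|_2 = O(1)$.
\end{lemma}

\begin{proof}
For a matrix $M$, let $S(M) = \tr\big( (M^TM)^2 \big)$.
This is the fourth power of a Schatten norm, so it is convex.
Since $\|MM'^T\|^2 = \langle M^TM, M'^TM' \rangle \le \frac12 (S(M) + S(M'))$,
it is enough to show $\E\, S(B_\sigma) = O(1)$.

Let $M = \sum_a \xi_a M_a$, with independent standard Gaussians $\xi_a$. Then
\[
\E\, S(M) = \Big\| \sum_a M_aM_a^T \Big\|^2 + \Big\| \sum_a M_a^TM_a \Big\|^2
+ \sum_{a,b} \tr\big( (M_aM_b^T)^2 \big).
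\]
The last sum is at most $\sum_{a,b} \|M_aM_b^T\|^2$, which equals the middle term.
The first two terms are the values of $S$ when $a$ is joined to the column index
and to the row index, respectively. So $\E\, S(M)$ is at most twice the sum of these values.
Applying this once for each node gives
\[
\E\, S\big( \delta_\sigma[T_1, \ldots, T_v] \big) \le 2^v \sum_U S(\delta_\sigma^U).
\]
Here $\delta_\sigma^U$ is $\delta_\sigma$, viewed as a matrix whose rows are indexed
by the left side of $U$. Up to reordering, it is a Kronecker product of $c(U)$
identity matrices of size $n$ and $|\sigma| - c(U)$ row or column vectors of norm $\sqrt n$.
Hence
\[
S(\delta_\sigma^U) = n^{2|\sigma| - c(U)} \le n^{2|\sigma| - s},
\]
by tightness. Now (W2) and Jensen's inequality give $\E\, S(B_\sigma) = O(1)$.
\end{proof}

\subsection{Gram maps of bounded degree}

The following is the main result of this appendix.

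\begin{theorem} \label{th:gram}
Fix $d$, $k$ and $J$. There is no sequence of Gram maps $Y$,
in dimensions $n$ tending to infinity, such that
\begin{equation} \label{bad}
\|Y\|_2 = 1, \qquad \Big\| \sum_{i>J} Y_i \Big\|_2 \to 0, \qquad \|\Sym Y\|_2 \to 0 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that such a sequence exists. The proof involves finitely many bounded
sequences of numbers, and we pass to a subsequence on which they all converge.

\emph{Step 1: the lowest component.}
Let $j \le J$ be the least degree with $\lim \|Y_j\|_2 > 0$. It exists by \eqref{bad}.
Write $Y_j = \wick{A[T]}$ as in (W1). By uniqueness, $A$ is invariant under $O(n)$.
For a diagram $\pi$ of type $(k,j)$, let
\[
z(\pi) \coloneqq \lim\, n^{-|\pi|/2}\, \E \langle Y, \wick{\delta_\pi[T]} \rangle
= \lim\, j!\, n^{-|\pi|/2} \langle A, \delta_\pi \rangle .
\]
The tensor $A$ lies in the span of the unit tensors $n^{-|\pi|/2} \delta_\pi$,
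which are asymptotically orthonormal by \eqref{orth}. So $z$ is not identically zero.
Since $A$ is symmetric in the nodes and in the left leaves, so is $z$.
Since $\|\Sym Y_j\|_2 \to 0$, the symmetrization of $A$ over the $2k$ leaves tends to zero.
Hence, for every $\pi$,
\begin{equation} \label{zsym}
\sum_{\tau} z(\tau \pi) = 0,
\end{equation}
where $\tau$ runs over all permutations of the $2k$ leaves.

\emph{Step 2: positivity.}
Fix $s \le k$. For tight diagrams $\sigma, \sigma'$ of types $(s,v)$ and $(s,v')$,
with $v, v' \le j$, let
\[
b(\sigma, \sigma') \coloneqq \lim\, \E \langle Y, B_\sigma B_{\sigma'}^T \rangle
= \lim\, \E \tr\big( B_\sigma^T\, Y B_{\sigma'} \big).
\]
These sequences are bounded by Lemma~\ref{lm:S4}.
Since $Y \succeq 0$, the matrix $b$ is positive semidefinite.
The product $B_\sigma B_{\sigma'}^T$ is a polynomial in $T$ of degree at most $v+v'$.
By \eqref{glue}, its Hermite component of that degree is
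$n^{-|\pi|/2}\, \wick{\delta_\pi[T]}$, with $\pi = \sigma * \sigma'$.
The components $Y_i$ with $i<j$ tend to zero, so they do not contribute to $b$,
again by Lemma~\ref{lm:S4}. Therefore
\begin{equation} \label{bz}
b(\sigma, \sigma') =
\begin{cases}
0 & \text{if } v + v' < j, \\
z(\sigma * \sigma') & \text{if } v + v' = j.
\end{cases}
\end{equation}
In particular, $b(\sigma, \sigma) = 0$ if $v < j/2$.
As $b \succeq 0$, the whole row and column of such a $\sigma$ vanish.

\emph{Step 3: minimum cuts.}
Let $z(\pi) \ne 0$ and let $U$ be a minimum cut of $\pi$.
After relabeling the nodes, Lemma~\ref{lm:cut} gives $\pi = \sigma * \sigma'$,
where $\sigma, \sigma'$ are tight and have $|U|$ and $j - |U|$ nodes.
By \eqref{bz}, $b(\sigma, \sigma') \ne 0$. By Step~2, both have at least $j/2$ nodes.
So $j$ is even, and every minimum cut of $\pi$ has exactly $j/2$ nodes.
By \eqref{submod}, the union of two minimum cuts is a minimum cut.
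Hence $\pi$ has exactly one minimum cut.

\emph{Step 4: a fixed dimension.}
The numbers $z(\pi)$ and $b(\sigma,\sigma')$ do not depend on $n$.
Fix any $n$ so large that the $\delta_\pi$ of type $(k,j)$ are linearly independent,
which is possible by \eqref{orth}. Consider the matrix polynomial
\[
F(T) \coloneqq \sum_\pi z(\pi)\, \delta_\pi[T] .
\]
The tensor $\sum_\pi z(\pi) \delta_\pi$ is nonzero and symmetric in the nodes,
so $F$ is not the zero polynomial. Group the terms by their unique minimum cut.
By symmetry in the nodes, the $\binom{j}{j/2}$ groups have the same sum.
Lemma~\ref{lm:cut}, \eqref{glue} and \eqref{bz} then give
\[
F(T) = \binom{j}{j/2} \sum_{s=0}^k \frac{1}{s!} \sum_{\sigma, \sigma'}
b(\sigma, \sigma')\, \delta_\sigma[T]\, \delta_{\sigma'}[T]^T ,
\]
where $\sigma, \sigma'$ run over the tight diagrams of type $(s, j/2)$.
Since $b \succeq 0$, we get $F(T) \succeq 0$ for every $T$.
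By \eqref{zsym}, $\Sym F(T) = 0$, i.e., $(x^{\otimes k})^T F(T)\, x^{\otimes k} = 0$
for all $x$. So $F(T)$ vanishes on the span of the $x^{\otimes k}$, which is $\cH_k$.
The columns of $F(T)$ lie in $\cH_k$, because $z$ is symmetric in the left leaves.
Thus $F(T) = 0$ for every $T$, a contradiction.
\end{proof}

\end{document}
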